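# The petrol station game with learned uncertainty: frozen prices and sawtooth cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2023 Italian petrol stations were required to post the regional average fuel price. Bagagiolo, Pontiroli and Romanò described their reaction by a mean field game in which each station forecasts the average with a fixed variance, and prices converge to a unique equilibrium. Here each station learns its variance as a weighted mean of past squared forecast errors, starting from a nonzero record of errors. With identical costs, the equilibrium is always reached if and only if the square roots of some station's weights are not summable. Otherwise prices can freeze anywhere inside an explicit band, independent of the weights. For different costs we assume that each reputation coefficient is at most half the absolute price coefficient. Price movements then die out for all weights if and only if every station's ideal price lies in the band. If one lies outside, suitable finite memories produce an attracting sawtooth cycle. If all lie strictly inside, one station with a slowly decaying power-law memory imposes its ideal price on any number of stations with finite memory.

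**Key words:** Average fuel price, mean-field equilibrium, learning, long memory, price cycles

## 1 Introduction

From August 2023, and for part of 2024, Italian petrol stations had to show the regional average price next to their own. Bagagiolo, Pontiroli and Romanò [1], inspired by the meeting game of [6], modelled the resulting daily decisions. Each station regards tomorrow's average as a Gaussian variable centred at today's, with a fixed standard deviation $\sigma_i$, and minimizes an expected cost. The best-reply map is a contraction. With identical costs its fixed point does not depend on the $\sigma_i$, which only affect the approach to it.

The $\sigma_i$ are estimated in [1] from the observed variability of prices. The stations could also estimate them, since every morning the published average tells them how wrong their forecast was. *Does the market still reach the equilibrium if the stations learn their uncertainty from these errors?*

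In this paper we answer the question in terms of one interval of prices, the band $B$ of (4), and of the ideal prices. The ideal price of a station is the equilibrium of a market made of copies of it. Theorem 1 treats a common ideal price: it gives an exact condition on the memories for reaching the equilibrium, and describes where prices freeze when the condition fails. Theorems 2 and 3 treat different ideal prices, under a bound on the reputation cost which the parameters fitted in [1] satisfy. Theorem 2 characterizes the markets in which no choice of memories sustains oscillations. Theorem 3 identifies the limit when the ideal prices are interior to $B$, some stations share a long power-law memory, and the others have finite memory.

The closest result we know is due to Koh, Li and Uzui [7]. The thresholds of their coordination game obey the scalar recursion to which our model reduces for identical stations without reputation cost, but their variances are prescribed in advance. They find history independence when precision grows sub-quadratically, and history dependence when it grows super-quadratically. The same mechanism gives Theorem 1(i). The band, the cycles and the selection of the limit come instead from the feedback of prices on variances.

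For variance learning in asset and cobweb markets we refer to [3], [4]. Stalling caused by a shrinking variance is also known in Gaussian search algorithms [2]. Sawtooth fuel prices are documented in [9] and usually explained by the forward-looking undercutting of [8], whereas our stations are myopic.

We end this Introduction with the learning rule. Section 2 contains the model and the proofs. In Section 3 the results are applied to the parameters fitted in [1] for the Province of Trento.

*<u>Errors & Memory</u>.* There are $m\ge2$ stations. We write $p_{i,n}$ for the price of station $i$ on day $n$, $\bar p_n$ for the average, and $e_n=\bar p_n-\bar p_{n-1}$, $n\ge1$, for the forecast error. The *memory* of station $i$ is a sequence $w_i=(w_{i,k})_{k\ge1}$ of nonnegative weights with sum one, and

$$\sigma_{i,n}^2=\sum_{k\ge1}w_{i,k}\,e_{n-k}^2. \tag{1}$$

The daily transition is

$$(e_l)_{l<n}\longrightarrow(\sigma_{i,n})_i\longrightarrow(p_{i,n})_i\longrightarrow e_n.$$

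An initial datum consists of the prices $p_{i,0}$ and a *record* $(e_l)_{l\le0}$ with finitely many nonzero terms. A memory is *finite* if it has finite support, *short* if $\sum_k\sqrt{w_{i,k}}<\infty$, and *long* if this series diverges. Moving windows and exponential smoothing are short. Weights proportional to $k^{-d}$, $d>1$, are long exactly when $d\le2$.

## 2 The analytical model

We keep the competition, fidelity, reputation and absolute price costs of [1], with coefficients $\alpha_i,\beta_i>0$, $\gamma_i\ge0$ and $\delta_i>0$. Let $\tilde p=\bar p_{n-1}+\sigma_{i,n}\varepsilon$, where $\varepsilon$ is standard normal with distribution function $N$. Then

$$p_{i,n}=\operatorname*{argmin}_{p\in\mathbb R}\ \mathbb E\Big[\alpha_i[\tilde p-p]_++\beta_i[p-\tilde p]_++\frac{\gamma_i}2(p-p_{i,n-1})^2+\frac{\delta_i}2p^2\Big]. \tag{2}$$

The *ideal price* of station $i$ is $\pi_i=(\alpha_i-\beta_i)/(2\delta_i)$, see [1, Remark 3]. Let $I=[\pi_-,\pi_+]$ be the smallest interval containing all the ideal prices. On $J_i=(-\beta_i/\delta_i,\alpha_i/\delta_i)$ define

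$$q_i(p)=N^{-1}\Big(\frac{\alpha_i-\delta_ip}{\alpha_i+\beta_i}\Big). \tag{3}$$

This function has negative derivative, vanishes at $\pi_i$, and maps $J_i$ onto $\mathbb R$. On the interval $J=\bigcap_iJ_i$, which contains $0$, set

$$Q=\frac1m\sum_iq_i,\qquad A=\frac1m\sum_i|q_i|,\qquad B=\{p\in J:|Q(p)|\le1\}. \tag{4}$$

The *band* $B=[B_-,B_+]$ is a compact interval with $Q(B_\mp)=\pm1$.

**Remark 1.** The function $t\mapsto N^{-1}(\frac12+|t|)$ is strictly convex, hence so is $A$. Moreover $A=|Q|$ wherever no two $q_i$ have opposite signs. Therefore $I\subset B$ implies $A<1$ in the interior of $I$, and $I\subset\operatorname{int}B$ implies $A<1$ on all of $I$. Note also that the model is invariant under changing the sign of prices and exchanging $\alpha_i$ with $\beta_i$. We use this symmetry several times.

### 2.1 Well-posedness

Put $r_i=\gamma_i/\delta_i$, $\rho_i=r_i/(1+r_i)$ and $\hat p_{i,n}=p_{i,n}+r_i(p_{i,n}-p_{i,n-1})$.

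**Proposition 1.** *For any $\sigma_{i,n}\ge0$, problem (2) has a unique solution, with the following properties.*

*(i) If $x\in J_i$ and $\hat p_{i,n}\ge x$, then $p_{i,n}\le\bar p_{n-1}+\sigma_{i,n}q_i(x)$, strictly if $\hat p_{i,n}>x$ and $\sigma_{i,n}>0$. The reverse inequality holds if $\hat p_{i,n}\le x$. In particular,*

$$p_{i,n}=\bar p_{n-1}+\sigma_{i,n}q_i(\hat p_{i,n})\quad\text{whenever }\hat p_{i,n}\in J_i. \tag{5}$$

*(ii) $p_{i,n}$ lies between $\bar p_{n-1}$ and $\rho_ip_{i,n-1}+(1-\rho_i)\pi_i$.*

*(iii) For $(p_{i,n-1},\bar p_{n-1},\sigma_{i,n})$ in a neighbourhood of $\{(p,p,0):p\in J\}$,*

$$p_{i,n}=\bar p_{n-1}+\sigma_{i,n}Z_i(p_{i,n-1},\bar p_{n-1},\sigma_{i,n}),$$

*where $Z_i$ is smooth, $Z_i(p,p,0)=q_i(p)$ and $\partial_\sigma Z_i(p,p,0)=(1+r_i)q_i(p)q_i'(p)$.*

*Proof.* The cost is strongly convex, and its minimum point is characterized by

$$(\alpha_i+\beta_i)\,t=\alpha_i-\delta_i\hat p_{i,n}.$$

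Here $t=N((p_{i,n}-\bar p_{n-1})/\sigma_{i,n})$ if $\sigma_{i,n}>0$. If $\sigma_{i,n}=0$, then $t\in[0,1]$, with $t=1$ when $p_{i,n}>\bar p_{n-1}$ and $t=0$ when $p_{i,n}<\bar p_{n-1}$. Since $\hat p_{i,n}\ge x$ means $t\le N(q_i(x))$, we get (i). Taking $x=\pi_i$ gives (ii).

For (iii), apply the implicit function theorem at $(p^-,\bar p,\sigma)=(p,p,0)$ to

$$z=q_i\big(\bar p+\sigma z+r_i(\bar p+\sigma z-p^-)\big).$$

The price $\bar p+\sigma z$ satisfies the optimality condition with $t=N(z)$. $\square$

**Proposition 2.** *Prices are bounded. Either $\operatorname{dist}(p_{i,n},I)\to0$ for all $i$, or all prices converge to a common limit $p_\infty\notin I$. The second case is impossible if the record is nonzero and some memory is long.*

*Proof.* Let $U_n=[\max_ip_{i,n}-\pi_+]_+$ and $\rho=\max_i\rho_i<1$. By Proposition 1(ii),

$$U_n\le\max\{\bar p_{n-1}-\pi_+,\ \rho U_{n-1}\}\le U_{n-1}.$$

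If $\lim U_n>0$, then eventually $\rho U_{n-1}<U_n$, and so $U_n\le\bar p_{n-1}-\pi_+\le U_{n-1}$. The average and the maximum then have the same limit, and every price converges to it. The minimum is treated by symmetry.

Suppose now that $p_\infty>\pi_+$, and choose any $x_i\in J_i\cap(\pi_i,p_\infty)$. Since $\hat p_{i,n}\to p_\infty$, Proposition 1(i) gives

$$-e_n\ge\frac1m\sum_i|q_i(x_i)|\,\sigma_{i,n}\quad\text{for large }n. \tag{6}$$

The left-hand side telescopes, so $\sum_n\sigma_{i,n}<\infty$ for every $i$. If $e_l\ne0$ for some $l\le0$, then $\sigma_{i,n}\ge\sqrt{w_{i,n-l}}\,|e_l|$, and all memories are short. $\square$

### 2.2 Mean field equilibrium and frozen prices

We need to know when the total movement of prices is finite. The series expansion used for ARCH$(\infty)$ processes in [5] would prove the next result, for a single memory, when $c\sum_k\sqrt{w_k}<1$. To obtain the whole band we need every $c<1$. This is a case of Żelazko's extension of Wiener's lemma [10], and we include a direct proof.

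**Proposition 3.** *Let all memories be short and $0<c<1$. There is a nonnegative summable sequence $(v_j)_{j\ge0}$ such that, if $|e_n|\le c\max_i\sigma_{i,n}$ for $1\le n<n_1$, then*

$$c\,\sigma_{i,n}\le\sum_{l\le0}v_{n-l}|e_l|\qquad\text{for all }i\text{ and }1\le n\le n_1.$$

*Proof.* For a nonnegative sequence, extended by zero to $\mathbb Z$, let $\|u\|=\sum_j\sqrt{u_j}$. Then $\|u+u'\|\le\|u\|+\|u'\|$ and $\|u*u'\|\le\|u\|\,\|u'\|$.

Choose $\eta>0$ with $c(1+\eta)<1$. Split $w_i=f+g$, where $f$ is the restriction of $w_i$ to $\{1,\dots,L\}$ and $\|g\|\le\eta$. The Cauchy–Schwarz inequality gives $\|f^{*l}\|\le\sqrt{lL+1}$, hence

$$\|w_i^{*j}\|\le\sum_{l=0}^j\binom jl^{1/2}\sqrt{lL+1}\ \eta^{j-l}\le\sqrt{jL+1}\,(1+\eta)^j.$$

Thus $u^{(i)}=\sum_{j\ge0}c^{2j}w_i^{*j}$ satisfies $\|u^{(i)}\|<\infty$ and $c^2w_i*u^{(i)}\le u^{(i)}$. Since convolution is commutative, $u=u^{(1)}*\dots*u^{(m)}$ satisfies $c^2w_i*u\le u$ for every $i$. Also $\|u\|<\infty$ and $u_0=1$.

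Put $E_n=\sum_{l\le0}u_{n-l}e_l^2$. Then $e_n^2\le E_n$ for $n\le0$, and $c^2w_i*E\le E$. By induction, $e_n^2\le E_n$ for $n<n_1$ and $c^2\sigma_{i,n}^2\le E_n$ for $n\le n_1$. Take $v_j=\sqrt{u_j}$. $\square$

**Definition 1.** A price $p$ is a *stable freezing price* if for every $\varepsilon>0$ there is $\eta>0$ with the following property: whenever $\max_i|p_{i,0}-p|+\sum_{l\le0}|e_l|\le\eta$, all prices stay within $\varepsilon$ of $p$ and converge to a common limit.

**Proposition 4.** *Let all memories be short, $p\in J$ and $A(p)<1$. Then $p$ is a stable freezing price, and it is the common limit of the prices along some trajectory with $e_0\neq0$.*

*Proof.* Fix $c\in(A(p),1)$. For small $\varepsilon$ we have $\frac1m\sum_i\sup|Z_i|\le c$ on the box $[p-\varepsilon,p+\varepsilon]^2\times[0,\varepsilon]$. Let $V=\sum_jv_j$.

Suppose that the arguments of the $Z_i$ lie in this box on days $1,\dots,n-1$. Proposition 3 gives

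$$\sum_{1\le l<n}|e_l|\le V\eta,\qquad \sigma_{i,l}\le V\eta/c\quad(l\le n),$$

and hence $|p_{i,n-1}-p|\le(1+V+mV)\eta$. For small $\eta$, the arguments therefore lie in the box on day $n$ too, and so on every day. It follows that $\sum|e_n|<\infty$ and $\sigma_{i,n}\to0$, which proves stability.

Now let $e_0$ be small and the only nonzero term of the record, and let all initial prices equal $x$, close to $p$. Since $|e_n|\le v_n|e_0|$ uniformly in $x$, the limit $p_\infty(x)$ is continuous and $|p_\infty(x)-x|\le V|e_0|$. By the intermediate value theorem it takes the value $p$. $\square$

**Theorem 1.** *Let all stations have the same ideal price $\pi$, with arbitrary $\gamma_i\ge0$, and consider nonzero records. Then all prices converge to a common limit $p_\infty$.*

*(i) If at least one memory is long, then $p_\infty=\pi$.*

*(ii) If all memories are short, every interior point of $B$ is a stable freezing price and equals $p_\infty$ for some initial datum.*

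*(iii) In all cases $p_\infty\in B$, unless $\bar p_n$ is eventually constant.*

*Proof.* Convergence and (i) follow from Proposition 2. Since $A=|Q|$, (ii) follows from Proposition 4.

For (iii), suppose by symmetry that $p_\infty>B_+$, and note that $B_+>\pi$. Use (6) with all $x_i$ equal to some $x\in J\cap(B_+,p_\infty)$. By Jensen's inequality,

$$-e_n\ge\frac1m\sum_i|q_i(x)|\sum_kw_{i,k}|e_{n-k}|\qquad(n\ge n_0).$$

The sum $E=\sum_{n\ge n_0}|e_n|$ is finite because it telescopes. Summing the inequality yields $E\ge A(x)E$. As $A(x)>1$, we get $E=0$. $\square$

**Remark 2.** With identical costs the band is

$$|p-\pi|\le\Big(N(1)-\frac12\Big)\frac{\alpha+\beta}{\delta}.$$

Its half-width exceeds $0.68\,|\pi|$, and a longer moving window does not reduce it. The trajectories constructed for $p\ne\pi$ never stop moving. Indeed, near $p$ all the $Z_i$ have the same strict sign, so $e_{jk}\ne0$ for every $j\ge0$ whenever $w_{1,k}>0$. Hence (iii) is sharp.

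### 2.3 Settling or cycling

We now allow different ideal prices, as in the clustered model of [1]. We say that the market *settles* if $p_{i,n}-\bar p_{n-1}\to0$ for all $i$. Daily changes and differences between stations then tend to zero.

**Proposition 5.** *If $I\subset B$ and $2\gamma_i\le\delta_i$ for all $i$, the market settles for all memories and all initial data.*

*Proof.* By Proposition 2 we may assume that $\operatorname{dist}(p_{i,n},I)\to0$ and $W=\pi_+-\pi_->0$. Let $s=\limsup|e_n|\le W$. By (1), $\limsup_n\sigma_{i,n}\le s$.

Shift time by any sequence $n_j\to\infty$ and extract a diagonal subsequence. This gives a *limit trajectory* $(p_{i,n},\sigma_{i,n})_{n\in\mathbb Z}$ with $p_{i,n}\in I$ and $\sigma_{i,n}\le s$. It satisfies (2), because the cost is jointly continuous.

Put $a_i=q_i(\pi_-)$ and $b_i=-q_i(\pi_+)$. These numbers are nonnegative, and each of the two families has mean in $(0,1]$. We claim that on every limit trajectory

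$$-s\,b_i\le p_{i,n}-\bar p_{n-1}\le s\,a_i, \tag{7}$$

and that each bound is strict when it is nonzero.

Write $x_{i,n}=p_{i,n}-\pi_-\in[0,W]$. We first show that the average satisfies

$$\bar x_n\ge\bar x_{n-1}/3. \tag{8}$$

The function $[-q_i]_+$ is convex and vanishes at $\pi_-$, so $q_i(\pi_-+y)\ge-b_iy/W$ for $0\le y\le W$. Since $r_i\le\frac12$, we have $\hat p_{i,n}\le\pi_-+\frac32x_{i,n}$. If $x_{i,n}\le\frac23W$, Proposition 1(i) and $\sigma_{i,n}\le W$ give $x_{i,n}\ge\bar x_{n-1}-\frac32b_ix_{i,n}$. Otherwise $x_{i,n}\ge\frac23\bar x_{n-1}$. In both cases

$$x_{i,n}\ge\frac23\cdot\frac{\bar x_{n-1}}{1+b_i},$$

and (8) follows from Jensen's inequality.

Now fix $i$ and let $y_n=x_{i,n}-\bar x_{n-1}$. If $x_{i,n}>x_{i,n-1}/3$, then $\hat p_{i,n}>\pi_-$. Proposition 1(i) then gives $y_n\le sa_i$, strictly if $sa_i>0$. If instead $x_{i,n}\le x_{i,n-1}/3$, then (8) gives $y_n\le y_{n-1}/3$. Taking the supremum over $n\in\mathbb Z$ we find $\sup_n y_n\le sa_i$. In the second case, therefore, $y_n\le sa_i/3$. This proves the upper bound in (7) and its strictness. The lower bound follows by symmetry.

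If $s>0$, averaging (7) gives $|e_0|<s$ on every limit trajectory. Choosing $n_j$ with $|e_{n_j}|\to s$ yields a contradiction. So $s=0$, and by (7) zero is the only limit point of $p_{i,n}-\bar p_{n-1}$. $\square$

For the converse, some stations will use a moving window of $T$ days. The others will also give a special weight to the error made exactly $T$ days before.

**Proposition 6.** *Let $\pi_-<B_-$, with arbitrary $\gamma_i\ge0$. There is $h>0$ such that, for every integer $T\ge h^{-3}$, suitable memories supported on $\{1,\dots,T\}$ admit an exponentially attracting orbit of period $T$. On one day of the period the average rises by at least $3h/4$. It returns to its previous level over the other days, in steps of size at most $h/\sqrt T$. If $\pi_+>B_+$, the same holds with a fall in place of the rise.*

*Proof.* By symmetry we only treat $\pi_-<B_-$. Let $Q_\pm=\frac1m\sum_i[\pm q_i]_+$, so that $QA=Q_+^2-Q_-^2$. At $B_-$ we have $Q=1$ and $Q_->0$, hence $QA>1$. At $B_+$ we have $QA<0$. Let $\ell_0$ be the first point to the right of $B_-$ where $QA=1$. For $\ell\in[B_-,\ell_0)$ set

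$$H=\{i:\pi_i>\ell\},\qquad a=Q_+(\ell),\qquad b=Q_-(\ell),\qquad\lambda=1-\frac{b^2}{a^2},$$

$$\kappa=-\frac\lambda m\sum_{i\in H}(1+r_i)q_i(\ell)q_i'(\ell),\qquad h=\frac{a\sqrt\lambda-1}{\kappa}.$$

The numbers $\lambda$, $1-\lambda$ and $\kappa$ lie between positive constants independent of $\ell$. Moreover $h>0$, and $h\to0$ as $\ell\to\ell_0$. We take $h$ small and $T\ge h^{-3}$. Constants, including those in $O(\cdot)$, do not depend on $\ell$, $T$ or $n$.

Let $\nu_n^2=\frac1T\sum_{k=1}^Te_{n-k}^2$, and choose the memories so that

$$\sigma_{i,n}^2=\lambda e_{n-T}^2+(1-\lambda)\nu_n^2\quad(i\in H),\qquad\sigma_{i,n}=\nu_n\quad(i\notin H).$$

A state consists of the current prices and the last $T$ errors. Let $F$ advance the state by $T$ days, and let $\mathcal K$ be the box

$$|p_{i,0}-\ell|\le h^{5/4},\qquad|e_{1-T}-h|\le\frac h4,\qquad|e_l|\le\frac{h^{7/4}}{\sqrt T}\quad(2-T\le l\le0).$$

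We show that $F$ is a contraction of $\mathcal K$ into its interior. Whenever the window contains one error obeying the second bound and $T-1$ errors obeying the third, we have

$$\frac h{2\sqrt T}\le\nu_n\le\frac{2h}{\sqrt T}\le2h^{5/2}. \tag{9}$$

*The jump.* Put $s=e_{1-T}$. Then $\sigma_{i,1}=\sqrt\lambda\,s+O(h^{5/2})$ for $i\in H$, and $\sigma_{i,1}=O(h^{5/2})$ otherwise. Proposition 1(iii) gives

$$e_1=a\sqrt\lambda\,s-\kappa s^2+O(h^{9/4})=h+(1-\kappa s)(s-h)+O(h^{9/4}).$$

Hence $|e_1-h|<h/4$ and $|\bar p_1-\ell|\le2h$.

*The return.* We prove by induction, for $2\le n\le T$, that $|e_n|<h^{7/4}/\sqrt T$ and $|\bar p_n-\ell|\le3h$, and that Proposition 1(iii) applies on day $n$.

By (9), $u_n=e_{n-T}/\nu_n=O(h^{3/4})$. Let $\tau_i=b/a$ for $i\in H$ and $\tau_i=1$ otherwise. The ratio $\tau_{i,n}=\sigma_{i,n}/\nu_n$ equals $(1-\lambda+\lambda u_n^2)^{1/2}$ on $H$ and $1$ elsewhere, so $\tau_{i,n}=\tau_i+O(h^{3/2})$. The deviation $D_{i,n-1}=p_{i,n-1}-\bar p_{n-1}$ is $O(\max_j\sigma_{j,n-1})$. This is $O(h)$ for $n=2$ and $O(h^{5/2})$ afterwards. Thus Proposition 1(iii) applies, and

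$$e_n=\nu_n\big(g(\bar p_{n-1})+\eta_n\big),\qquad g=\frac1m\sum_i\tau_iq_i, \tag{10}$$

where

$$\eta_n=\frac1m\sum_i\Big[(\tau_{i,n}-\tau_i)\,q_i(\bar p_{n-1})+\tau_{i,n}\big(Z_i-q_i(\bar p_{n-1})\big)\Big].$$

The difference $Z_i-q_i(\bar p_{n-1})$ is a smooth function of $(\bar p_{n-1},D_{i,n-1},\sigma_{i,n})$ which vanishes when the last two variables do. So $\eta_2=O(h)$, and $\eta_n=O(h^{3/2})$ for $n\ge3$.

By construction $g(\ell)=(b/a)a-b=0$. Near $\ell$, the derivative $g'$ is bounded and at most $-\mu$, for a constant $\mu>0$. Therefore $e_n=O(h^2/\sqrt T)$ and, for $n\ge3$,

$$|\bar p_n-\ell|\le(1-\mu\nu_n)|\bar p_{n-1}-\ell|+O(\nu_nh^{3/2}).$$

These estimates close the induction. By (9), a product of at least $T/3$ factors $1-\mu\nu_n$ is at most $\exp(-\mu h^{-1/2}/6)$. Hence

$$|\bar p_n-\ell|=O(h^{3/2})\qquad(T/2-1\le n\le T). \tag{11}$$

In particular $|p_{i,T}-\ell|<h^{5/4}$, so $F(\mathcal K)\subset\operatorname{int}\mathcal K$.

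*The contraction.* All variances above are positive, so $F$ is smooth near $\mathcal K$. We use the norm whose unit ball is

$$|\dot p_{i,0}|\le h^{1/4},\qquad|\dot s|\le\frac14,\qquad|\dot e_l|\le\frac{h^{3/4}}{\sqrt T}\quad(2-T\le l\le0),$$

and denote by a dot the derivative along a vector of this ball. As long as the derivatives of the errors in the window obey these bounds, $\dot\nu_n=O(T^{-1/2})=O(\nu_n/h)$.

On day 1, $\dot\sigma_{i,1}$ equals $\sqrt\lambda\,\dot s+O(h^{3/2})$ on $H$ and $O(h^{3/2})$ elsewhere. Differentiating $\sigma_{i,1}Z_i$ gives $\dot p_{i,1}=O(1)$ and

$$\dot e_1=\big(1+\kappa(h-2s)\big)\dot s+O(h^{5/4}),\qquad\text{so}\qquad|\dot e_1|\le\frac14\Big(1-\frac{\kappa h}4\Big).$$

For $n\ge2$, assume inductively that $|\dot p_{i,l}|\le1/h$ for $l<n$ and $|\dot e_l|\le h^{3/4}/\sqrt T$ for $2\le l<n$. We obtain in turn

$$\dot u_n=O(h^{-1/4}),\qquad\dot\tau_{i,n}=O(h^{1/2}),\qquad\dot\sigma_{i,n}=O(h^{3/2}),\qquad\dot D_{i,n}=O(h^{3/2}).$$

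The formula for $\eta_n$ then gives $\dot\eta_2=O(1)$, and $\dot\eta_n=O(h^{1/2})$ for $n\ge3$. Differentiating (10),

$$\dot e_n=\nu_n\big(g'(\bar p_{n-1})\,\dot{\bar p}_{n-1}+\zeta_n\big),\qquad\zeta_n=\dot\eta_n+\frac{\dot\nu_n}{\nu_n}\big(g(\bar p_{n-1})+\eta_n\big).$$

Here $\zeta_n=O(1)$, and by (11) $\zeta_n=O(h^{1/2})$ for $n\ge T/2$. From

$$|\dot{\bar p}_n|\le(1-\mu\nu_n)|\dot{\bar p}_{n-1}|+\nu_n|\zeta_n|$$

we get $\dot p_{i,n}=O(1)$ and $\dot e_n=O(h/\sqrt T)$, which closes the induction. We also get $\dot p_{i,T}=O(h^{1/2})$.

Thus $\|DF\|\le1-\kappa h/4$ on the convex set $\mathcal K$. The fixed point of $F$ is interior, attracts all of $\mathcal K$, and gives the required orbit. $\square$

**Theorem 2.** *Let $2\gamma_i\le\delta_i$ for all $i$. The following are equivalent.*

*(a) Every ideal price lies in $B$.*

*(b) The market settles for all memories and all initial data.*

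*(c) The prices converge to a common limit for all finite memories and all initial data.*

*Proof.* Proposition 5 shows that (a) implies (b). Proposition 6 shows that (b) and (c) both fail when (a) does.

Assume (a), with finite memories. The market settles, so it is enough to prove that $\bar p_n$ converges. Suppose it does not. Since $e_n\to0$, its limit points fill a nondegenerate interval, contained in $I$ by Proposition 2. By Remark 1, one of them, say $p$, has $A(p)<1$. Along a subsequence all prices tend to $p$ and the finitely many remembered errors tend to zero. Restart from a late day of this subsequence, discarding the forgotten errors. Proposition 4 then gives convergence, a contradiction. $\square$

**Remark 3.** The bound on $\gamma_i$ enters only through Proposition 5, and we do not know whether it can be removed. The cycles constructed above have small amplitude, and their period is built into the memories. We do not determine the threshold for cycling when only nonincreasing weights are allowed.

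### 2.4 Who sets the price

With short memories the limit depends on the starting point, by Proposition 4. A long memory can remove this dependence, and the stations that have it then determine the limit.

**Theorem 3.** *Let $I\subset\operatorname{int}B$, let $2\gamma_i\le\delta_i$ for all $i$, and let the record be nonzero. Suppose that the stations of a nonempty set $S$ share the memory $w_k$ proportional to $k^{-d}$, with $1<d\le2$, and that all other stations have finite memory. Then all prices converge to the unique zero $p_S$ of $\sum_{i\in S}q_i$. In particular, if $S=\{j\}$ they converge to $\pi_j$, whatever the number of stations.*

*Proof.* By Propositions 2 and 5, prices approach $I$ and the market settles. So $\hat p_{i,n}-\bar p_{n-1}\to0$. By (5) and Remark 1, there is $c<1$ such that, for large $n$,

$$e_n=\sum_ic_{i,n}\sigma_{i,n},\qquad c_{i,n}=\frac{q_i(\bar p_{n-1})}m+o(1),\qquad\sum_i|c_{i,n}|\le c. \tag{12}$$

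Moreover $c_{i,n+1}-c_{i,n}\to0$. Let $\sigma_n$ be the common standard deviation on $S$. We claim that

$$\sigma_{i,n}=|e_n|+o(\sigma_n)\qquad(i\notin S). \tag{13}$$

Let the finite memories be supported on $\{1,\dots,L\}$. For $K\ge L$ and $n>K$ put

$$R_n=\Big(\sum_{k>K}w_ke_{n-k}^2\Big)^{1/2}\in(0,\sigma_n].$$

Since $1\le w_k/w_{k+1}\le(1+1/k)^2$,

$$R_n\le(1+1/K)R_{n+1},\qquad R_{n+1}^2\le R_n^2+w_{K+1}e_{n-K}^2. \tag{14}$$

In particular $R_{n-k}\le3^{k/K}R_n$ for $k\le K$ and large $n$. Fix $c'\in(c,1)$. By dominated convergence, all large $K$ satisfy $c^2\sum_{k\le K}w_{i,k}9^{k/K}\le c'^2$ for every $i$.

For such $K$, suppose that a sequence $x_n$ eventually satisfies

$$|x_n|\le c\max_i\Big(\sum_{k\le K}w_{i,k}x_{n-k}^2\Big)^{1/2}+\eta R_n. \tag{15}$$

Then $\xi_n=|x_n|/R_n$ obeys $\xi_n\le c'\max_{1\le k\le K}\xi_{n-k}+\eta$. It is therefore bounded, and $\limsup\xi_n\le\eta/(1-c')$.

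Below, $C$ denotes constants independent of $K$, and estimates hold for $n$ large depending on $K$. By (12), $e_n$ satisfies (15) with $\eta=1$. Hence $|e_n|\le CR_n$ and $\sigma_{i,n}\le CR_n$. As $w_{K+1}\le1/K$, (14) yields $|R_{n+1}-R_n|\le CR_n/K$.

Let $\Delta_n=e_{n+1}-e_n$. The triangle inequality in $\mathbb R^{K+1}$ gives

$$|\sigma_{i,n+1}-\sigma_{i,n}|\le\Big(\sum_{k\le K}w_{i,k}\Delta_{n-k}^2\Big)^{1/2}+|R_{n+1}-R_n|.$$

Taking differences in (12), we see that $\Delta_n$ satisfies (15) with $\eta=C/K$. It follows that

$$\max_{1\le k\le L}|e_n-e_{n-k}|\le CR_n/K\le C\sigma_n/K.$$

The left-hand side bounds $\big|\sigma_{i,n}-|e_n|\big|$ for $i\notin S$. Since $K$ is arbitrarily large, (13) follows.

Substituting (13) in (12), and moving the terms in $|e_n|$ to the left, gives

$$e_n=t_n\sigma_n\Big(\frac1m\sum_{i\in S}q_i(\bar p_{n-1})+o(1)\Big),\qquad\frac12\le t_n\le\frac1{1-c}.$$

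Fix $\varepsilon>0$. For large $n$ we have $|e_n|<\varepsilon$. Moreover, whenever $|\bar p_{n-1}-p_S|\ge\varepsilon$, the average moves towards $p_S$ by at least a fixed multiple of $\sigma_n$. The memory is long and the record is nonzero, so $\sum\sigma_n=\infty$. The average therefore enters the $\varepsilon$-neighbourhood of $p_S$, and afterwards stays within $2\varepsilon$ of it. Since the market settles, all prices converge to $p_S$. $\square$

## 3 The Trento parameters

We apply the results to the three clusters fitted in [1, Table 1], where every $\gamma$ is at its lower bound $10^{-6}$.

| Cluster | Stations | $\alpha$ | $\beta$ | $\delta$ | Ideal price (euro/l) |
|---|---|---|---|---|---|
| 0 | 64 | 54.3 | 0.291 | 13.2 | 2.05 |
| 1 | 61 | 67.2 | 0.287 | 7.57 | 4.42 |
| 2 | 48 | 39.1 | 10.5 | 20.4 | 0.70 |

Evaluating (3) gives $A(0.55)\approx0.98$ and $A(1.90)\approx0.99$. By convexity and Proposition 4, every price between $0.55$ and $1.90$ euro/l is a stable freezing price, for any choice of short memories.

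Moreover $B_+<\sup J=39.1/20.4<1.92$, so the ideal prices of Clusters 0 and 1 lie above the band. Condition (a) of Theorem 2 fails. By Proposition 6, suitable finite memories give this market an attracting cycle, with a sudden fall followed by a slow recovery.

These parameters were fitted with constant variances, and [1] presents them as one representative calibration. The conclusions above therefore concern the fitted model and are not a forecast for the real market.
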